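\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}

\title{Sparse Coresets for $k$-Means by Interpolating Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page, self-contained proof of the sparse coreset theorem of Barger and Feldman: every weighted set in $\REAL^d$ has a $(k,\eps)$-coreset of $k^{O(1/\eps^2)}$ points, each a linear combination of $O(1/\eps^2)$ input points.

The proof rests on one observation. Suppose that a set $C$ of centers is almost as cheap as the best set of $k|C|$ centers. Then, for any query $Q$ of $k$ centers, the set $(1-\lambda)C+\lambda Q$ cannot be much cheaper than $C$. A small positive $\lambda$ turns this into one of the two coreset inequalities, and a small negative $\lambda$ turns it into the other. Only the cost of $C$ is used, so its points can be chosen sparse from the start.
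\end{abstract}

\section{Background}
\paragraph{Clustering.}
In the $k$-means problem we place $k$ centers in $\REAL^d$. Each of $n$ input points pays its squared distance to the nearest center, and the total payment is to be minimized.

\paragraph{Sparse Big Data.}
Text and graph data often have a huge dimension $d$ but few non-zero entries per point. The centroid of a large cluster of such points is typically dense. An average of a few of them is still sparse, and is cheap to store and to send.

\paragraph{Coresets.}
A coreset is a small weighted set from which the cost of any $k$ centers can be read off up to a factor of $1\pm\eps$. Barger and Feldman~\cite{BF} proved that the number of its points, and the number of input points that are combined to form each of them, can both be bounded independently of $n$ and $d$. This paper gives a simpler proof of their theorem.

\section{Related Work}
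We group the known routes to dimension-free coresets by technique.

\paragraph{Importance Sampling.}
Sampling yields weighted subsets of the input of size polynomial in $k/\eps$; see e.g.~\cite{CSS21,BCPSS}. For $k\geq2$ these results imply the theorem of~\cite{BF} with a much better size. Their proofs must control a random sum for all queries at once, using tools such as nets, terminal embeddings or chaining. Carmel and Krauthgamer~\cite{CK} recently gave a short analysis of uniform sampling for $k=1$, under a weaker notion of coreset. Their results for general $k$ assume separated and balanced clusters.

\paragraph{Projection based coresets.}
Feldman, Schmidt and Sohler~\cite{FSS} project the input on a low-dimensional subspace, and introduce the additive constant that we also use. Sohler and Woodruff~\cite{SW} project on a subspace whose cost hardly drops when $k$ dimensions are added to it. Projections do not preserve sparsity in general.

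\paragraph{Deterministic Constructions.}
The proofs closest to ours refine a clustering until further refinement gains little, and then collapse each cluster to a point. This idea is due to~\cite{FSS}, where it gives size $k^{O(\eps^{-2}\log(1/\eps))}$. It resembles the energy increment argument for weak regularity~\cite{FK}.

Barger and Feldman~\cite{BF} choose the number of clusters by a telescoping sum (their Lemma~5). Their main estimate (Lemma~2) shows that a whole cluster can be served by a single query center. It splits the cluster according to the query, and compares the centroids of the parts, the centroid of the whole, and the query centers. They then pass to a $1$-mean coreset of each cluster (Lemma~3), sum over the clusters (Lemma~4), and obtain sparsity from a cited Frank--Wolfe construction.

Cohen-Addad, Saulpic and Schwiegelshohn~\cite[Lemma~3.2]{CSS23} treat all powers of the distance. They show that a center whose cluster gains little from $k$ centers satisfies an approximate Pythagorean identity. The proof projects each point on the line through its cluster center and its query center, distinguishes cases by distance ratios and by angle, and bounds the exceptional points separately. Our Lemma~\ref{key} is a statement of the same kind, and uses the same lines.

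\section{Our contribution}
Our contribution is the proof of Lemma~\ref{key}, which to our knowledge is new. It compares the given centers with two explicit competitors through one exact identity. This simplifies the proof of the theorem in three ways.
\begin{enumerate}
\item The query is analyzed on the whole input at once. No cluster is split by the query, no best query center is selected for a cluster, and there are no exceptional points.
\item The upper and lower coreset inequalities come from the same computation, with opposite signs of one parameter.
\item The centers need not be centroids. Hence we do not construct $1$-mean coresets, or prove that a coreset survives sparsification. It suffices that sparse centers can be nearly optimal.
\end{enumerate}
The other two ingredients are known, and we prove both in full. The telescoping choice of the number of centers is from~\cite{BF}. Lemma~\ref{sparse} is Maurey's averaging argument~\cite{Pisier}, known in clustering from Inaba, Katoh and Imai~\cite{IKI}, in a greedy form in the spirit of Jones~\cite{Jones}. We do not improve the asymptotic size or the running time of~\cite{BF}.

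\section{Notation and Main Result}
We use the definitions of~\cite{BF}. A \emph{weighted set} $P=(P',u,\rho)$ consists of a finite set $P'\subseteq\REAL^d$, weights $u:P'\to[0,\infty)$, and an additive weight $\rho\geq0$. Its size is $|P'|$. Points of weight zero play no role and are discarded.

\paragraph{$k$-Mean clustering.}
For a finite non-empty set $Q\subseteq\REAL^d$, let $\dist(p,Q)=\min_{q\in Q}\norm{p-q}$ in the Euclidean norm, and
\[
\cost(P,Q)=\rho+\sum_{p\in P'}u(p)\,\dist^2(p,Q),
\qquad
\opt(P,m)=\min_{1\leq|Q|\leq m}\cost(P,Q).
\]
Thus $\opt(P,m)$ is non-negative and non-increasing in $m$. A minimizer is called an \emph{$m$-means} of $P$. Assigning each point to one of its nearest centers partitions $P'$ into \emph{clusters}.

\paragraph{Coreset.}
A weighted set $S$ is a \emph{$(k,\eps)$-coreset} for $P$ if every set $Q$ of $k$ centers satisfies
\[
|\cost(S,Q)-\cost(P,Q)|\leq\eps\cdot\cost(P,Q).
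\]
The condition weakens as $\eps$ grows, so we may assume $\eps\leq1$.

\paragraph{Sparse coresets.}
The \emph{maximum sparsity} $s(P)$ is the largest number of non-zero entries in a point of $P'$. The following is Theorem~1 of~\cite{BF}, with the constants that are suppressed there made explicit.

\begin{theorem}[Small sparse coreset]\label{thm}
Let $P=(P',u,\rho)$ be a weighted set in $\REAL^d$, let $k\geq1$ be an integer, let $\eps\in(0,1]$, and put $r=\lceil16/\eps^2\rceil$. Then $P$ has a $(k,\eps)$-coreset $S$ of size at most $k^r$, each of whose points is an average of $r$ points of $P'$, with repetitions allowed. In particular, $s(S)\leq r\cdot s(P)=O(s(P)/\eps^2)$.
\end{theorem}

\section{Coreset Construction}
Given a finite non-empty set $C\subseteq\REAL^d$, fix a nearest point $c_p\in C$ for each $p\in P'$. The \emph{collapse of $P$ onto $C$} is the weighted set $S=(C,w,\phi)$ with
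\[
w(c)=\sum_{p:\,c_p=c}u(p),\qquad \phi=\cost(P,C).
\]
By definition, for every query $Q$,
\begin{equation}\label{collapse}
\cost(S,Q)=\cost(P,C)+B,\qquad\text{where}\quad B=\sum_{p\in P'}u(p)\,\dist^2(c_p,Q).
\end{equation}

\paragraph{Algorithm overview.}
Line~\ref{scale} of Algorithm~\ref{alg} finds a number $m$ such that $mk$ centers are hardly better than $m$ centers. Line~\ref{centers} finds at most $m$ sparse centers that are nearly optimal. The output is the collapse of the input onto them.

\begin{algorithm}[ht]
\caption{\textsc{Sparse-Coreset}$(P,k,\eps)$}\label{alg}
\DontPrintSemicolon
\KwIn{A weighted set $P$, an integer $k\geq1$, and $\eps\in(0,1]$.}
\KwOut{The coreset of Theorem~\ref{thm}.}
$r\gets\lceil16/\eps^2\rceil$\;
Choose $m\in\{k,k^2,\dots,k^r\}$ that minimizes $\opt(P,m)-\opt(P,mk)$\label{scale}\;
Obtain $C$ from an $m$-means of $P$ by averaging $r$ points of each cluster, as in Lemma~\ref{sparse}\label{centers}\;
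\Return the collapse of $P$ onto $C$\;
\end{algorithm}

\paragraph{Comments.}
The algorithm is deterministic. As in~\cite{BF}, its expensive part is the computation of optimal clusterings. Everything else takes polynomial time.

\section{Proof of Correctness}
The first lemma bounds the error of collapsing onto an arbitrary set of centers.

\begin{lemma}\label{key}
Let $S$ be the collapse of $P$ onto a set $C$ of at most $m$ points. For every set $Q$ of $k$ centers and every $\gamma\in(0,1)$,
\[
|\cost(S,Q)-\cost(P,Q)|\leq\gamma\cdot\cost(S,Q)+\frac{\cost(P,C)-\opt(P,mk)}{\gamma}.
\]
\end{lemma}
\begin{proof}
Let $\lambda\in\{\gamma,-\gamma\}$. The set $D=\{(1-\lambda)c+\lambda q : c\in C,\ q\in Q\}$ has at most $mk$ points. Expanding the squares gives Stewart's classical identity
\[
\norm{p-(1-\lambda)c-\lambda q}^2=(1-\lambda)\norm{p-c}^2+\lambda\norm{p-q}^2-\lambda(1-\lambda)\norm{c-q}^2.
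\]
For $p\in P'$ take $c=c_p$. Take $q\in Q$ nearest to $p$ if $\lambda>0$, and nearest to $c_p$ if $\lambda<0$. Of the last two distances, the one with a positive coefficient then equals the corresponding distance to $Q$, and the one with a negative coefficient is at least the corresponding distance to $Q$. Hence
\[
\dist^2(p,D)\leq(1-\lambda)\,\dist^2(p,C)+\lambda\,\dist^2(p,Q)-\lambda(1-\lambda)\,\dist^2(c_p,Q).
\]
Sum with the weights $u(p)$, add $\rho=(1-\lambda)\rho+\lambda\rho$, and use~\eqref{collapse}:
\begin{align*}
\opt(P,mk)\leq\cost(P,D)
&\leq(1-\lambda)\,\cost(P,C)+\lambda\,\cost(P,Q)-\lambda(1-\lambda)B\\
&=\cost(P,C)-\lambda\big(\cost(S,Q)-\cost(P,Q)\big)+\gamma^2B.
\end{align*}
This holds for both signs of $\lambda$, and $B\leq\cost(S,Q)$. Rearranging and dividing by $\gamma$ proves the lemma.
\end{proof}

The second lemma provides sparse centers that are nearly optimal.

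\begin{lemma}\label{sparse}
For all integers $m,r\geq1$ there is a set $C$ of at most $m$ points, each an average of $r$ points of $P'$, such that $\cost(P,C)\leq(1+1/r)\,\opt(P,m)$.
\end{lemma}
\begin{proof}
Let $A$ be a non-empty cluster of an $m$-means of $P$, and write $\mathbb{E}$ for the $u$-weighted average over $p\in A$. Put $\mu=\mathbb{E}\,p$ and $\sigma^2=\mathbb{E}\norm{p-\mu}^2$. Since $\mathbb{E}(p-\mu)=0$, every $v\in\REAL^d$ satisfies
\begin{equation}\label{variance}
\mathbb{E}\norm{v+(p-\mu)}^2=\norm{v}^2+\sigma^2.
\end{equation}
So for every $v$, some $p\in A$ has $\norm{v+(p-\mu)}^2\leq\norm{v}^2+\sigma^2$. Taking $r$ such steps from $v=0$ gives $p_1,\dots,p_r\in A$ with $\norm{\sum_i(p_i-\mu)}^2\leq r\sigma^2$. Their average $c$ satisfies $\norm{c-\mu}^2\leq\sigma^2/r$.

By~\eqref{variance} with $v=\mu-x$, serving $A$ from a point $x$ costs $\norm{\mu-x}^2+\sigma^2$ per unit of weight. This is at least $\sigma^2$ for the original center of $A$, and at most $(1+1/r)\sigma^2$ for $c$. Replacing the center of every cluster in this way gives $C$.
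\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Let $m$ and $C$ be as in Algorithm~\ref{alg}, and let $S$ be its output. Then $S$ has at most $m\leq k^r$ points, each an average of $r$ input points.

The differences $\opt(P,k^t)-\opt(P,k^{t+1})$ for $t=1,\dots,r$ sum to at most $\opt(P,k)$, so the smallest one satisfies $\opt(P,m)-\opt(P,mk)\leq\opt(P,k)/r$. Fix a set $Q$ of $k$ centers. By Lemma~\ref{sparse}, and since $m\geq k$,
\[
\cost(P,C)-\opt(P,mk)\leq\frac{\opt(P,m)}{r}+\frac{\opt(P,k)}{r}\leq\frac2r\,\cost(P,Q).
\]
Let $\Delta=|\cost(S,Q)-\cost(P,Q)|$. Lemma~\ref{key} with $\gamma=1/\sqrt r$ gives
\[
\Delta\leq\gamma\,\cost(S,Q)+2\gamma\,\cost(P,Q)\leq\gamma\Delta+3\gamma\,\cost(P,Q).
\]
As $\gamma\leq\eps/4\leq1/4$, we conclude that $\Delta\leq4\gamma\,\cost(P,Q)\leq\eps\,\cost(P,Q)$.
\end{proof}

\section{Why does it work?}
This section gives intuition only. Suppose that each point $p$ is served by a query center $q_p$. Collapsing replaces its cost $\norm{p-q_p}^2$ by $\norm{p-c_p}^2+\norm{c_p-q_p}^2$, as if the angle at $c_p$ were a right angle. The total error is
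\[
2\sum_{p\in P'}u(p)\,\langle p-c_p,\;c_p-q_p\rangle .
\]
This is exactly the slope at $\lambda=0$ of the parabola
\[
f(\lambda)=\rho+\sum_{p\in P'}u(p)\norm{p-c_p-\lambda(q_p-c_p)}^2,
\]
which records the cost as each center splits into $k$ copies that slide toward the query centers. At most $mk$ centers are in use for any $\lambda$, so $f$ never falls below $\opt(P,mk)$. The value $f(0)=\cost(P,C)$ is already close to this floor, and a parabola is nearly flat where it is nearly minimal. A query with a large error would therefore point the way to a much better clustering with $mk$ centers, which the choice of $m$ rules out.

\begin{thebibliography}{99}

\bibitem{BCPSS}
N.~Bansal, V.~Cohen-Addad, M.~Prabhu, D.~Saulpic, and C.~Schwiegelshohn.
Sensitivity sampling for $k$-means: Worst case and stability optimal coreset bounds.
In \emph{FOCS}, 2024. arXiv:2405.01339.

\bibitem{BF}
A.~Barger and D.~Feldman.
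$k$-Means for streaming and distributed big sparse data.
arXiv:1511.08990, 2015 (our references follow the numbering of this version).
Journal version: Deterministic coresets for $k$-means of big sparse data, \emph{Algorithms}, 2020.

\bibitem{CK}
A.~Carmel and R.~Krauthgamer.
Coresets for $k$-means: When does uniform sampling suffice?
arXiv:2610.31491, 2026.

\bibitem{CSS21}
V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn.
A new coreset framework for clustering.
In \emph{STOC}, 2021. arXiv:2104.06133.

\bibitem{CSS23}
V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn.
Deterministic clustering in high dimensional spaces: Sketches and approximation.
In \emph{FOCS}, 2023. arXiv:2310.04076.

\bibitem{FSS}
D.~Feldman, M.~Schmidt, and C.~Sohler.
Turning big data into tiny data: Constant-size coresets for $k$-means, PCA and projective clustering.
In \emph{SODA}, 2013, and \emph{SIAM J. Comput.}, 2020. arXiv:1807.04518.

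\bibitem{FK}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
\emph{Combinatorica}, 19:175--220, 1999.

\bibitem{IKI}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering.
In \emph{SoCG}, 1994.

\bibitem{Jones}
L.~K. Jones.
A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training.
\emph{Ann. Statist.}, 20:608--613, 1992.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{SW}
C.~Sohler and D.~P. Woodruff.
Strong coresets for $k$-median and subspace approximation: Goodbye dimension.
In \emph{FOCS}, 2018. arXiv:1809.02961.

\end{thebibliography}
\end{document}
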